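\documentclass[preprint,amsmath,amssymb,aps]{revtex4}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short derivation of the sample size corrections\\
for linear fits to correlated Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When a fit uses a covariance matrix estimated from the samples being fitted,
the usual error estimates are biased. Toussaint and Freeman found these biases
for the derivative, jackknife and bootstrap methods by a diagrammatic expansion
in the number of samples $N$. We give a short proof in their setting of
independent Gaussian samples and a correct linear model. The true variance, and
the estimates that keep the covariance matrix fixed, follow exactly from
classical regression arguments; this slightly amends one of their factors. The
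jackknife and bootstrap with remade covariance matrices follow together from one
inner product. For these two we prove the $1/N$ correction with an $O(1/N^2)$
remainder, at fixed dimension and jackknife block size, provided that bootstrap
resamples with too few distinct members are redrawn.
\end{abstract}

\maketitle

\section{Introduction}

Lattice QCD correlators, like many other kinds of data, are analyzed by
minimizing a $\chi^2$ in which the mean and the covariance matrix come from the
same $N$ samples. Noise in this matrix increases the scatter of the fitted
parameters, and it also distorts their error bars. Toussaint and
Freeman~\cite{TF} worked out both effects and gave factors that remove the bias.
They expand the inverse covariance matrix, set up Feynman rules, and enumerate
contractions of up to ten fields. The jackknife and the bootstrap each need a
further calculation in six parts. Remainders are not estimated.

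We avoid the diagrams by writing the fit to any resample as a weighted average,
with explicit weights that are independent of the numbers being averaged. The
covariance of two fits is then the mean inner product of their weight vectors.
Only the quadratic terms of this inner product have to be computed, and one
formula covers both the jackknife and the bootstrap.

That reduction is the contribution of this paper. The tools are old. The exact
variance and the mean of the derivative estimate belong to the classical theory
of covariance adjustment and control variates~\cite{Rao,LMW}, where the fit is
treated as a regression intercept. The projection formula for the full sample
weights can be found in Ref.~\cite{PS}, and the rotation argument we apply to it
is of the kind used for Hotelling's $T^2$~\cite{Wijsman}. Describing resamples by
multiplicities~\cite{Efron} and expanding smooth functions of
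averages~\cite{Hall} are standard. Bose and Chatterjee~\cite{BC} derive second
order expansions of resampling variance estimates for general linear regression.
Regression with dimension proportional to $N$, which we do not expand for, is
studied in Refs.~\cite{EKP,Clarte}. Like Refs.~\cite{TF,Clarte}, we express a
resampling variance by comparing equal and unequal pairs of resamples. No result
of these papers is assumed below.

\section{The problem}

We have $N$ independent samples $x_a$ from a nonsingular Gaussian distribution in
$D$ dimensions. The model $x^f(p)$ is affine and one-to-one in its $P$
parameters, and equals the true mean for some $p$. (Reference~\cite{TF} likewise
takes the model to be correct and linearizes it.) Put $d=D-P$. An overbar means
$\frac1N\sum_a$, and angle brackets mean an expectation over the data and any
random resampling. The fit minimizes
\begin{equation}
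\chi^2=(\ol x-x^f)^T C^{-1}(\ol x-x^f),\qquad
C=\frac1N\left(\ol{xx^T}-\ol x\;\ol x^{\,T}\right).
\end{equation}
Let $\theta$ be the fitted value of the parameter $p_0$. We shift and scale $p_0$
so that its true value is zero and a fit using the true covariance matrix would
have variance $1/N$.

There are three common estimates of $\av{\theta^2}$. The derivative estimate
$v_{\rm deriv}$ is the $00$ element of the inverse of
$\frac12\partial^2\chi^2/\partial p\,\partial p$. The jackknife deletes in turn
each of $R=N/J\ge2$ disjoint blocks of $J$ samples. The bootstrap makes $R\ge2$
independent resamples, each of $N$ draws with replacement. If $S$ is the sum of
squared deviations of the $R$ refitted values of $p_0$ from their mean, then
\begin{equation}
v_{\rm jack}=\frac{N-J}{J}\,\frac SR,\qquad v_{\rm boot}=\frac S{R-1}.
\end{equation}
In either method we may \emph{reuse} the matrix $C$ of the full sample or
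\emph{remake} it from each resample.

The remade bootstrap needs a convention that Ref.~\cite{TF} leaves unstated. We
redraw any resample with fewer than
\[
K=\max(D+1,\,d+3)
\]
distinct members. For $P\ge2$ these are just the resamples whose $C$ is singular.
For $P=1$ and $d\ge1$, keeping the additional ones would make the expected
estimate infinite (Appendix~II). Nothing is redrawn when $C$ is reused.

The results to be proved are as follows. For every $N\ge K$,
\begin{align}
N\av{\theta^2}&=\frac{N-2}{N-d-2}
   =1+\frac dN+\frac{d(d+2)}{N^2}+\cdots,\label{true}\\
N\av{v_{\rm deriv}}=N\av{v_{\rm boot,reuse}}&=1-\frac{d+1}N,\label{deriv}\\
N\av{v_{\rm jack,reuse}}&=1-\frac d{N-1}.\label{reuse}
\end{align}
As $N\to\infty$ with $D$, $P$ and $J$ fixed,
\begin{align}
N\av{v_{\rm jack,remake}}&=1+\frac{2d}N+O(N^{-2}),\label{jack}\\
N\av{v_{\rm boot,remake}}&=1+\frac{d-1}N+O(N^{-2}).\label{boot}
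\end{align}

\section{The fit as a weighted average}

We use the coordinates of Refs.~\cite{Michael,TF}. An affine map, which leaves
$\chi^2$ unchanged, makes the samples standard normal. The model is then a $P$
dimensional subspace on which $p_0$ is a linear function. Rotate so that this
subspace is spanned by the first $P$ axes and $p_0$ is the first coordinate, and
use these $P$ coordinates as the parameters. Let $y_a$ be the first component of
$x_a$, and let $z_a$ consist of its last $d$ components.

Split $C$ into blocks
$\left(\begin{smallmatrix}U&V\\V^T&W\end{smallmatrix}\right)$, with $W$ of size
$d\times d$. If $x_*$ denotes the first $P$ components of $x$, completing the
square gives
\begin{equation}\label{square}
\chi^2=\ol z^{\,T}W^{-1}\ol z
 +(p-\hat p)^T(U-VW^{-1}V^T)^{-1}(p-\hat p),\qquad
\hat p=\ol{x_*}-VW^{-1}\ol z .
\end{equation}
The first row of $VW^{-1}$ is the slope $\beta$ in the least squares regression
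of $y$ on $z$. So $\theta=\ol y-\beta\cdot\ol z$ is the intercept of that
regression, and
\begin{equation}\label{resid}
v_{\rm deriv}=(U-VW^{-1}V^T)_{00}=\frac{|r|^2}{N^2},\qquad
r_a=y_a-\theta-\beta\cdot z_a .
\end{equation}

Describe a resample by multiplicities $n_a$ with $\ol n=1$. For the bootstrap,
$n_a$ counts the draws of sample $a$. For the jackknife, $n_a$ is zero on the
deleted block and $c=N/(N-J)$ elsewhere. The full sample has
$n=\one=(1,\dots,1)$. By Eq.~(\ref{square}) applied to the resample, the remade
fit $\theta_n$ is the intercept of the regression in which point $a$ has weight
$n_a$.

For any $k\in\mathbb R^N$ put
\[
\mu_k=\ol{kz},\qquad H_k=\ol{k\,(zz^T-I)} .
\]
For a resample with more than $d$ distinct members, define
\begin{equation}\label{weights}
b_n=(I+H_n)^{-1}\mu_n,\qquad
w_{n,a}=\frac{n_a}{N}\,\frac{1-b_n\cdot z_a}{1-b_n\cdot\mu_n}.
\end{equation}
The definition of $b_n$ says that $\ol{n(1-b_n\cdot z)z}=0$. Hence
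$1-b_n\cdot\mu_n=\ol{n(1-b_n\cdot z)^2}$, which is positive with probability one,
and
\begin{equation}\label{constraints}
\sum_a w_{n,a}=1,\qquad \sum_a w_{n,a}z_a=0 .
\end{equation}
Also $w_{n,a}$ is $n_a$ times an affine function of $z_a$, so by the normal
equations $w_n$ is orthogonal to the residuals of the weighted regression.
Writing $y$ as intercept plus slope term plus residual, we get
$\theta_n=w_n\cdot y$. The standard normal vector $y$ is independent of the
$z_a$ and of the resampling. Thus any two fits of finite variance satisfy
\begin{equation}\label{inner}
\av{\theta_m\theta_n}=\av{w_m\cdot w_n}.
\end{equation}

\section{Variance and higher moments of a parameter}

Let $Q$ project $\mathbb R^N$ onto the orthogonal complement of the $d$ columns
of the matrix whose rows are the $z_a$. For the full sample
Eq.~(\ref{weights}) reads $w=Q\one/|Q\one|^2$, so $N|w|^2=|\one|^2/|Q\one|^2$.
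The distribution of $Q$ is rotation invariant. We may therefore replace $\one$
in this ratio by an independent standard normal vector $g$, which gives
\begin{equation}\label{law}
N|w|^2\ \sim\ \frac{|g|^2}{|Qg|^2}\ \sim\ 1+\frac{X_d}{X_{N-d}} .
\end{equation}
Here $\sim$ is equality in distribution, and the $X_j$ are independent
chi-squared variables with $j$ degrees of freedom. This holds for all $N>d$.
Since $\av{X_d}=d$ and $\av{1/X_j}=1/(j-2)$ for $j>2$, Eq.~(\ref{true}) follows.

The higher connected moments (cumulants) $\kappa_M$ found in Ref.~\cite{TF} also
follow. Given the $z_a$, $\theta$ is a centered Gaussian with variance $|w|^2$.
Comparing coefficients in
$\log\av{e^{t\theta}}=\log\langle e^{t^2|w|^2/2}\rangle$, read as formal series
through an order at which the moments exist, gives
$\kappa_{2j}(\theta)=\frac{(2j)!}{2^jj!}\kappa_j(|w|^2)$. By Eq.~(\ref{law}), the
moments of $N^2|w|^2-N$ tend to those of $X_d$, whose cumulants are
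$2^{j-1}(j-1)!\,d$. So for fixed $d$ and even $M\ge4$,
\begin{equation}
N^M\kappa_M(\theta)\longrightarrow d\,(M-1)!\,.
\end{equation}

\section{Estimates with a fixed covariance matrix}

Given the $z_a$, the residual $r$ is the projection of $y$ onto a subspace of
dimension $N-d-1$. Thus $\av{|r|^2}=N-d-1$, and Eq.~(\ref{resid}) gives the value
of $\av{v_{\rm deriv}}$ in Eq.~(\ref{deriv}).

For any resampling method, $S$ is $1/R$ times the sum of the squared differences
over all unordered pairs of fits. Let $\Delta$ be half the mean square difference
between the fits to the first two resamples, $m$ and $n$. All pairs have the same
distribution, so $\av S=(R-1)\Delta$ and
\begin{equation}\label{pairs}
\av{v_{\rm jack}}=\frac{N}{c^2J}\,\Delta,\qquad \av{v_{\rm boot}}=\Delta .
\end{equation}

If $C$ is reused, the slope stays equal to $\beta$, and the fit to resample $n$
is $\ol{ny}-\beta\cdot\ol{nz}=\theta+\ol{nr}$. The $r_a$ are exchangeable and sum
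to zero, so $\av{r_ar_{a'}}=\av{|r|^2}(\delta_{aa'}-1/N)/(N-1)$. Therefore
\begin{equation}
N\Delta=\frac{N-d-1}{N-1}\,\av{\tfrac12\,\ol{(m-n)^2}} .
\end{equation}
The last factor is $c^2J/N$ for the jackknife. For the bootstrap it is the
binomial variance $1-1/N$. This proves Eq.~(\ref{reuse}) and the rest of
Eq.~(\ref{deriv}).

\section{Large $N$ expansion}

Let $m$ and $n$ be two resamples, possibly equal, chosen independently of the
data. We assume that each has at least $d+3$ nonzero entries, that these entries
are at least one, and that every moment of $m_a$ and $n_a$ is bounded uniformly
in $a$ and $N$. Write $mn$ for the entrywise product and put $s=\ol{mn}$. By
Eq.~(\ref{weights}),
\begin{equation}\label{G}
G\equiv N\,w_m\cdot w_n=
\frac{s-\mu_{mn}\cdot(b_m+b_n)+b_m^T(sI+H_{mn})\,b_n}
     {(1-b_m\cdot\mu_m)(1-b_n\cdot\mu_n)} .
\end{equation}
Let $\xi$ be the vector of all entries of $\mu_k$ and $H_k$ for $k=m,n,mn$. Since
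$b_n=\mu_n+O(|\xi|^2)$, the Taylor series of $G$ in $\xi$ begins
\begin{equation}\label{taylor}
G=s+s\left(\mu_m\cdot\mu_n+|\mu_m|^2+|\mu_n|^2\right)
   -\mu_{mn}\cdot(\mu_m+\mu_n)+\cdots .
\end{equation}
At fixed multiplicities the mean of $\mu_k\cdot\mu_l$ is $d\,\ol{kl}/N$. This is
the only Gaussian average in the expansion that we have to evaluate.

For the later terms we just count powers of $N$. At fixed multiplicities $\xi$ is
an average of $N$ independent centered vectors, and cumulants of independent
vectors add. So a joint cumulant of $\ell$ entries of $\xi$ vanishes for
$\ell=1$, and otherwise is a constant times $N^{1-\ell}\,\ol{m^in^j}$ for some
$i,j$. The mean of a monomial of degree $q$ is a sum of products of $t\le q/2$
such cumulants, and each product carries a factor $N^{t-q}$. Degrees three and
four thus begin at $N^{-2}$, and degree five at $N^{-3}$. Products of the
$\ol{m^in^j}$ have bounded expectations by H\"older's inequality, so the same
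count gives
\begin{equation}\label{small}
\av{(1+s)|\xi|^{2q}}=O(N^{-q}),\qquad q=1,2,\dots .
\end{equation}
Appendix~I shows that stopping the series at degree five changes $\av G$ by
$O(N^{-3})$. With Eq.~(\ref{inner}), we obtain
\begin{equation}\label{master}
N\av{\theta_m\theta_n}=\av{s+\frac dN\,\Gamma+\frac{\Phi}{N^2}}+O(N^{-3}),
\qquad
\Gamma=s\left(s+\ol{m^2}+\ol{n^2}\right)-\ol{mn(m+n)} .
\end{equation}
Here $\Phi$ is a polynomial in the $\ol{m^in^j}$ whose coefficients depend only
on $d$. We will not need to know it.

\section{Jackknife and bootstrap with remade covariance matrices}

Both results now come from substituting Eq.~(\ref{master}) into
$\Delta=\av{\theta_m^2}-\av{\theta_m\theta_n}$.

For the jackknife every multiplicity is $0$ or $c$. Hence $\ol{m^2}=\ol{n^2}=c$
and $\ol{mn(m+n)}=2cs$, so that $\Gamma=s^2$. Equal resamples have $s=c$, and
different ones have $s=c-c^2J/N$. In both cases every $\ol{m^in^j}$ is
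$1+O(1/N)$, so the two values of $\Phi$ differ by $O(1/N)$. Subtracting,
\begin{equation}
N\Delta=\frac{c^2J}{N}\left(1+\frac{2d}N\right)+O(N^{-3}).
\end{equation}
With Eq.~(\ref{pairs}) this is Eq.~(\ref{jack}). The factor of two comes from
differencing $s^2$. It is an instance of the double counting of quadratic terms
by the jackknife, found by Efron and Stein~\cite{ES}.

For the bootstrap, the probability of a redraw is at most $N^K(K/N)^N$. Since
$n_a\le N$, redrawing changes each moment of the multiplicities by less than any
power of $1/N$, and we may compute with multinomial counts. For $a\ne a'$, the
mean product of the $i$th falling factorial of $n_a$ and the $j$th of $n_{a'}$ is
\[
\frac{N(N-1)\cdots(N-i-j+1)}{N^{i+j}}=1+O(1/N).
\]
So the moments are bounded, and up to $O(1/N)$ two counts have the joint moments
of independent Poisson variables, whose first three moments are $1$, $2$ and $5$.
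In a product of two overbars the terms with $a=a'$ are a fraction $1/N$ of the
total, so its mean factorizes to the same accuracy. This gives
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
 & \av s & \av\Gamma\ \text{up to }O(1/N)\\ \hline
m=n & 2-1/N & 2(2+2+2)-(5+5)=2\\
m,\ n\ \text{independent} & 1 & 1(1+2+2)-(2+2)=1
\end{array}
\]
Since $\av\Phi$ is bounded, subtracting the rows gives
$N\Delta=1-1/N+d/N+O(N^{-2})$, which is Eq.~(\ref{boot}).

\section{Correcting the biases}

To remove the bias of a variance estimate $v$, multiply it by
$F=\av{\theta^2}/\av v$. Under the assumptions of Sec.~II,
Eqs.~(\ref{true})--(\ref{boot}) give
\begin{equation}\label{factors}
\begin{aligned}
F_{\rm deriv}=F_{\rm boot,reuse}&=\frac{N(N-2)}{(N-d-1)(N-d-2)},\\
F_{\rm jack,reuse}&=\frac{(N-1)(N-2)}{(N-d-1)(N-d-2)},\\
F_{\rm jack,remake}&=1-\frac dN+O(N^{-2}),\\
F_{\rm boot,remake}&=1+\frac1N+O(N^{-2}).
\end{aligned}
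\end{equation}
Any nonzero linear combination of parameters can serve as $p_0$, so the same
factors correct the whole covariance matrix of the parameters.

Expanded in $1/N$, the derivative factor and the two remake factors are those of
Ref.~\cite{TF}, to every order given there. The factor called $F_{\rm reuse}$ in
that paper needs two small amendments. Its denominator is printed as
$1-d/N+0/N^2$, whereas Eq.~(\ref{reuse}) gives $1-d/N-d/N^2-\cdots$. Also, it
applies to the bootstrap only if $v_{\rm boot}$ is first multiplied by
$N/(N-1)$. The second point can be checked at $d=0$, where the fit does not
depend on $C$.

For the example simulated in Ref.~\cite{TF}, which has $d=20$, the exact
$N\av{\theta^2}$ is $1.714$ at $N=50$ and $1.256$ at $N=100$. The series through
order $1/N^2$ gives $1.576$ and $1.244$.

\section*{Appendix I}

Here we bound the Taylor remainder used in Eq.~(\ref{master}). Let $G_5$ be the
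Taylor polynomial of degree five in $\xi$. Equation~(\ref{G}) has the form
$G=sf_1(\xi)+f_2(\xi)$, where $f_1$ and $f_2$ depend only on $d$ and are smooth
on the ball $|\xi|\le1/4$. Inside this ball $|G-G_5|$ is at most a constant times
$(1+s)|\xi|^6$. Outside it $|G_5|$ obeys a bound of the same form. By
Eq.~(\ref{small}) both contribute $O(N^{-3})$. What remains is the mean of $|G|$
over the event $|\xi|>1/4$.

Let $u$ be the weight vector obtained by treating the first $d+3$ distinct
members of $n$ as a full sample, extended by zeros. Both $u$ and $w_n$ satisfy
Eq.~(\ref{constraints}), and $w_{n,a}/n_a$ is affine in $z_a$ on the support of
$n$. Summing over that support, $\sum_a(u_a-w_{n,a})w_{n,a}/n_a=0$. Pythagoras'
theorem and $1\le n_a\le N$ then give
\[
|w_n|^2\le N\sum_a\frac{w_{n,a}^2}{n_a}\le N\sum_a\frac{u_a^2}{n_a}\le N|u|^2 .
\]
By Eq.~(\ref{law}), $(d+3)|u|^2\sim1+X_d/X_3$, which has finite moments of every
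positive order below $3/2$. The same argument applies to $m$. Since
$|G|\le\frac N2(|w_m|^2+|w_n|^2)$, we have
$\langle|G|^{5/4}\rangle^{4/5}=O(N^2)$. Markov's inequality and
Eq.~(\ref{small}) show that $|\xi|>1/4$ has probability $O(N^{-25})$. By
H\"older's inequality this event contributes $O(N^2N^{-25/5})=O(N^{-3})$.

\section*{Appendix II}

The redrawing rule is needed for Eq.~(\ref{boot}) to make sense. A resample with
at most $D$ distinct members has a singular covariance matrix, so its $\chi^2$ is
undefined. The only other resamples that we redraw have $P=1$ and exactly
$D+1=d+2$ distinct members. Let $u$ be the full sample weight vector of those
members. It is affine in $z_a$ on its support, so $u\cdot(w_n-u)=0$ by
Eq.~(\ref{constraints}), and $|w_n|^2\ge|u|^2$. Now
$(d+2)|u|^2\sim1+X_d/X_2$, which has infinite mean if $d\ge1$. With positive
probability such a resample is paired with one whose fit has finite variance.
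Keeping these resamples would therefore make $\Delta$ infinite for every
$N\ge K$.

\end{document}
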